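# Online Learning without Retraining and Its Applications to Dynamic Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online classifiers are used on large sparse streams because retraining after every example is too expensive. We show that the outcome of retraining can itself be maintained, up to a relative error $\varepsilon$ in the data, in total time nearly linear in the number $N$ of nonzeros. Feature scales, class costs and the regularization parameter enter the time only through logarithms. The basic tool is a diagonal second-order update that makes $O(d\gamma^{-2}\log 2\kappa)$ mistakes on streams of relative margin $\gamma$ and weight range $\kappa$, where the Perceptron bound is $d\gamma^{-2}\kappa^2$. From it we derive deterministic algorithms for linear programs with coefficients of arbitrary sign whose constraints are inserted or tightened over time. They maintain an approximately feasible point in total time $\tilde O(N/\varepsilon^2)$ and an approximately optimal one in $\tilde O(N/\varepsilon^3)$, plus constant time per update. The special case of positive programs answers an open question of Bhattacharya, Kiss and Saranurak. We also prove, without complexity assumptions, that the exponents 2 and 3 are optimal for algorithms that store their solution explicitly.

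## 1 Introduction

Streams that arise in tasks such as spam filtering and malicious URL detection are difficult in several ways:

- **Sparsity:** the affordable cost of an example is its number of nonzeros, which is far below the dimension.
- **Uneven scales:** useful weights can differ by many orders of magnitude.
- **Imbalance:** an error on the rare class can cost far more than other errors.
- **Continual arrival:** a good model is needed after every example.

Batch training can handle the scales and costs, but it must be repeated as data arrive. Wang, Wu, Zhao and Hoi [1] proposed to replace it by an online method that combines second-order updates, soft thresholding and class weights. Their second-order analysis concerns a full matrix, and the diagonal version used in their experiments has no bound there. Moreover, a regret bound does not say that the current model fits the data seen so far.

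Two questions therefore remain. Can a diagonal learner reduce the dependence on scale to a logarithm, as full-matrix methods do? And can it deliver the batch solution on every prefix of a stream, at a cost nearly linear in the size of the stream?

We answer both positively when accuracy is measured relative to the size of the terms in each score. Section 2 discusses earlier work. Section 3 gives the general algorithm and its analysis, and Section 4 derives the specific algorithms. Section 5 applies them to positive linear programs and proves the lower bounds. Section 6 concludes.

Our main contributions are the following.

- We give a classifier with $O(d)$ memory and input-sparsity time whose mistake bound is logarithmic in the range of the target weights (Theorem 1).
- We maintain approximate solutions of linear programs with arbitrary signs under restricting updates, in nearly linear total time (Theorem 2 and Corollary 3). This yields classifiers that fit every prefix of a stream (Corollary 4 and Theorem 5), and it settles the question left open in [2] (Corollary 6).
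- We prove that the dependence on the accuracy in Theorem 2 and Corollaries 3, 4 and 6 is optimal up to logarithms for explicit solutions (Theorem 7). The same result shows that the $\varepsilon^{-3}$ bounds of [2] for covering programs are tight.

## 2 Related Work

### 2.1 Online Learning

The mistake bounds of the Perceptron [3] and Winnow [4] are polynomial in the ratio between the size of the weights and the margin. Cutting-plane learners make this dependence logarithmic [5], but store at least a full matrix. Our proof is an axis-parallel form of the volume argument in the simplices method of Yamnitsky and Levin [6]. Its potential is the logarithmic barrier, a well-known regularizer in online learning; see, for example, [7].

### 2.2 Sparse and Second-Order Online Learning

Truncated gradient [8] and regularized dual averaging [9] obtain sparse weights from an $\ell_1$ penalty. Diagonal second-order methods are analyzed in [10], [11], and algorithms invariant to the units of the features appear in [11], [12], [13]. Their bounds still grow polynomially with quantities such as $|u_j|\max_t|x_{t,j}|$, measured in units of the margin of the comparator $u$.

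### 2.3 Cost-Sensitive and Incremental Training

Cost-sensitive online methods bound a weighted cumulative loss [1], [14]. Exact incremental SVM training [15] keeps the batch optimum, but has no nearly linear time guarantee. Continual finite-sum minimization [16] tracks the minimizers of smooth, strongly convex objectives, at a cost polynomial in the condition number.

### 2.4 Dynamic Linear Programming

A static packing or covering program can be approximated in time $\tilde O(N/\varepsilon)$ [17], [18], [19]. Young [20] solves positive programs, which mix the two types of constraint, in time $\tilde O(N/\varepsilon^2)$.

The closest work is by Bhattacharya, Kiss and Saranurak [2]. They maintain packing or covering programs under $U$ partially dynamic updates in time $\tilde O(N/\varepsilon^3+U/\varepsilon)$, and positive programs under *relaxing* updates within the same bound. They leave *restricting* updates for positive programs open. They also show that, under the Strong Exponential Time Hypothesis, neither fully dynamic updates nor worst-case update times admit nontrivial algorithms. We use their observation that the repair of a violated constraint stays valid when the program is later restricted.

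## 3 Online Learning with Relative Margins

We write $\odot$ for the entrywise product and $[a]_+=\max(a,0)$. Vector inequalities are entrywise, and logarithms are natural unless marked. Time counts arithmetic operations, square roots and comparisons.

### 3.1 General Algorithm

The learner keeps a positive vector $w\in\mathbb R^n$. It receives nonzero vectors $z$ and tries to achieve $w^\top z>0$.

> **Algorithm 1: Relative Online Learning**
>
> **Input:** $\eta\in(0,1/2]$. **Initialization:** $w=\mathbf 1$.
>
> On receiving $z$ with $w^\top z\le0$, set
> $$g=\frac{w\odot z}{\|w\odot z\|_2},\qquad w_j\leftarrow\frac{w_j}{1-\eta g_j+\eta^2g_j^2}\quad\text{for all }j\text{ with }z_j\ne0.\tag{1}$$

We call an application of (1) a *correction*. To see its second-order nature, put $\Sigma=\mathrm{diag}(w_j^2)$. The term linear in $\eta$ moves $w$ along $\Sigma z/\sqrt{z^\top\Sigma z}$. The quantity $g_j^2=\Sigma_{jj}z_j^2/z^\top\Sigma z$ is the fraction by which the diagonal rule of [1], with $r=0$, shrinks $\Sigma_{jj}$. The difference here is that the preconditioner is tied to the weights themselves.

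### 3.2 Theoretical Bound Analysis

**Lemma 1.** *Let $u\in\mathbb R^n$ be positive, and suppose that $u^\top z\ge\eta\|u\odot z\|_2$ for every $z$ used in a correction. Then the number $M$ of corrections satisfies*
$$M\le\frac{7n}{\eta^2}\log\frac{\max_ju_j}{\min_ju_j}.$$

*Proof.* Let $\theta_j=1/w_j$. Consider one correction and put $\nu=\|w\odot z\|_2$. Since $\theta_jg_j=z_j/\nu$, the change in $u^\top\theta$ is
$$-\frac\eta\nu\Big(u^\top z-\eta\sum_jg_ju_jz_j\Big).$$
This is nonpositive by the Cauchy–Schwarz inequality, because $\|g\|_2=1$. Hence $u^\top\theta\le\|u\|_1$ at all times.

The derivative of $s+\log(1-s+s^2)$ is $s(1+s)/(1-s+s^2)$. For $|s|\le1/2$ we have $(1+s)/(1-s+s^2)\ge2/7$, so
$$\log(1-s+s^2)\ge-s+s^2/7.$$
In a correction, $\sum_jg_j\le0$ and $\sum_jg_j^2=1$. Thus $\sum_j\log\theta_j$, which is initially zero, grows by at least $\eta^2/7$. The AM–GM inequality now gives
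$$\frac{M\eta^2}7+\sum_j\log u_j\le\sum_j\log(u_j\theta_j)\le n\log\frac{\|u\|_1}n,$$
and the lemma follows. ∎

**Remark:** The algorithm does not use $u$. We may therefore apply the lemma to each prefix of a run with a different $u$.

## 4 Derived Algorithms

### 4.1 Diagonal Algorithm

Consider examples $(x_t,y_t)$ with $0\ne x_t\in\mathbb R^d$ and $y_t=\pm1$. For $p\in\{1,2\}$, the stream has *relative $\ell_p$ margin* $\gamma\in(0,1]$ with *range* $\kappa$ if there are $u\in\mathbb R^d$ and $v\in[1,\kappa]^d$ such that $|u|\le v$ and
$$y_tu^\top x_t\ge\gamma\|v\odot x_t\|_p\quad\text{for all }t.$$
One should think of $v$ as $|u|$, with a floor for the zero weights. Rescaling the examples changes neither parameter, and rescaling the features changes only $\kappa$.

Run Algorithm 1 with $\eta=\gamma/2$ on $z_t=y_t(x_t,-x_t)$. Writing its state as $(w^+,w^-)$, predict $\mathrm{sign}((w^+-w^-)^\top x_t)$.

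**Theorem 1.** *On a stream with relative $\ell_2$ margin $\gamma$ and range $\kappa$, this algorithm makes at most $56\,d\gamma^{-2}\log(3\kappa)$ mistakes. It stores $2d$ weights, and round $t$ takes time $O(\|x_t\|_0)$.*

*Proof.* The vector $\tilde u=(v+u/2,\,v-u/2)$ has entries in $[1/2,3\kappa/2]$. It satisfies $\tilde u^\top z_t=y_tu^\top x_t$ and $\|\tilde u\odot z_t\|_2\le2\|v\odot x_t\|_2$. Every mistake causes a correction, so Lemma 1 applies with $n=2d$. ∎

**Remark:** Under the same assumption the normalized Perceptron has the bound $d\gamma^{-2}\kappa^2$, and the gap can be exponential. Label each nonzero $x\in\{0,1\}^d$ by $(-1)^j$, where $j$ is its first nonzero coordinate. The weights $u_j=(-1)^j3^{d-j}$ give $\gamma=1/3$, so Theorem 1 gives $O(d^2)$ mistakes. Every separator satisfies $|u_j|>|u_{j+1}|+|u_{j+3}|+\cdots$. The ordinary Perceptron has integer weights bounded by its number of mistakes, so it can be forced to make $2^{\Omega(d)}$ mistakes.

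### 4.2 Incremental Algorithm

We now require all past constraints to stay satisfied. Consider a system
$$Aw\le Bw,\qquad A,B\ge0.$$
Any linear inequalities in nonnegative variables take this form after we multiply the constant terms by an extra variable $\tau$ and move negative terms to the other side.

The system is *$\kappa$-feasible* if it has a solution with all entries in $[1,\kappa]$. An *$\varepsilon$-solution* is a vector $w>0$ with $Aw\le(1+\varepsilon)Bw$. Thus $\varepsilon$ is a componentwise backward error in the sense of Oettli and Prager [21].

Starting from the empty system, we allow three *restricting updates*, which may introduce new variables:

1. Insert a row whose $B$-part is nonzero.
2. Increase an entry of $A$, possibly from zero.
3. Decrease an entry of $B$ to a smaller positive value.

Let $U$ be the number of updates, and let $N\ge2$ bound the total number of nonzero entries of $A$ and $B$. All nonzero entries lie in $[1/W,W]$. The bounds $N,W,\kappa$ and the accuracy $\varepsilon\in(0,1]$ are given. The notation $\tilde O$ hides powers of $\log(NW\kappa/\varepsilon)$.

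A correction on the original system may disturb many long rows. We avoid this by the standard device of replacing rows and columns by trees. For each row and each column of $A$, list its nonzero entries in order of creation. Make the $k$-th item a child of the $\lfloor k/2\rfloor$-th, for $k\ge2$. Do the same for $B$. Each tree has at most $h=\lfloor\log_2N\rfloor+1$ levels.

Give each entry $e$ two auxiliary variables, a copy $r_e$ and a partial sum $s_e$. If $e$ lies in column $j$, let $\pi_e$ be the copy at its parent in the column tree, or $w_j$ if $e$ is the root. Let $\mathrm{ch}(e)$ be its children in the row tree. The *local rows* are
$$
\begin{aligned}
&\pi_e\le r_e,&&A_er_e+\textstyle\sum_{f\in\mathrm{ch}(e)}s_f\le s_e&&\text{for an entry }e\text{ of }A,\\
&r_e\le\pi_e,&&s_e\le B_er_e+\textstyle\sum_{f\in\mathrm{ch}(e)}s_f&&\text{for an entry }e\text{ of }B,
\end{aligned}
$$
together with $s_e\le s_{e'}$ whenever $e$ and $e'$ are the roots of the $A$-tree and the $B$-tree of the same row.

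Write a local row as $L^\top\bar w\le R^\top\bar w$, where $\bar w$ collects the original and auxiliary variables. The vectors $L,R$ are nonnegative, nonzero and have disjoint supports. There are at most $3N$ variables. Each local row contains at most four variables, and each variable lies in at most four local rows.

> **Algorithm 2: Incremental Relative Learning**
>
> **Parameters:** $\eta=\varepsilon/(30h)$ and $M_0=21N\eta^{-2}\log(NW^2\kappa)$.
>
> On each update:
> 1. Give new variables the value 1. Push all new or modified local rows on a stack.
> 2. While the stack is nonempty, pop a row $(L,R)$ and set $z=(1+3\eta)R-L$. If $\bar w^\top z\le0$, apply (1) to $\bar w$ and push every local row that contains a variable of $z$.
> 3. As soon as the total number of corrections exceeds $M_0$, report failure and stop.

**Theorem 2.** *After every update, Algorithm 2 either holds an $\varepsilon$-solution or correctly reports that the system is not $\kappa$-feasible. Its total time is*
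$$O\big(U+N\varepsilon^{-2}\log^2N\,\log(NW\kappa)\big).$$

*Proof.* Put $\rho=1+3\eta$. Every local row outside the stack satisfies $L^\top\bar w\le\rho R^\top\bar w$. Suppose the stack is empty. Consider a row $i$ with nonzero $A$-part, and let $e,e'$ be its two roots. Following the column trees and then the row tree gives $(Aw)_i\le\rho^{2h}s_e$. In the same way, $s_{e'}\le\rho^{2h}(Bw)_i$. Hence
$$(Aw)_i\le\rho^{4h+1}(Bw)_i\le \exp(\varepsilon/2)\,(Bw)_i\le(1+\varepsilon)(Bw)_i.$$

Next suppose that the current system has a solution $u$ with entries in $[1,\kappa]$. Extend it to $\bar u$ by giving each copy the value of its variable, and each partial sum the exact sum over its row subtree. Then $\bar u$ satisfies all current local rows, and its entries lie in $[1/W,NW\kappa]$.

An update changes an existing local row only by increasing $L$ or decreasing $R$. Here we use that the $B$-tree of a row is complete when the row is inserted. Thus $\bar u$ also satisfies every *earlier version* of every local row. For each $z$ used in a correction so far, we obtain
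$$\bar u^\top z\ge3\eta R^\top\bar u,\qquad\|\bar u\odot z\|_2\le\rho R^\top\bar u+L^\top\bar u\le3R^\top\bar u.$$
A variable created late can be regarded as present from the start with value 1. Lemma 1 therefore bounds the number of corrections so far by $M_0$. So a report of failure is correct.

Each correction takes constant time and pushes at most 16 rows. Each created or modified entry affects $O(1)$ local rows. The total time is $O(U+N+M_0)$. ∎

For optimization, distinguish two variables $\omega$ and $\tau$. Let $\mathrm{OPT}$ be the minimum of $\omega/\tau$ over solutions with entries in $[1,\kappa]$. A nonnegative linear cost is expressed by the row $c^\top w\le\omega$.

**Corollary 3.** *One can maintain an $\varepsilon$-solution with $\omega/\tau\le(1+\varepsilon)\mathrm{OPT}$, or correctly report that the system is not $\kappa$-feasible, in total time*
$$O\big(U+N\varepsilon^{-3}\log^2N\,\log^2(NW\kappa)\big).$$

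*Proof.* Run Algorithm 2 with accuracy $\varepsilon/3$ and the extra row $\omega\le\mu\tau$, starting from $\mu=1/\kappa$. A failure proves that $\mathrm{OPT}>\mu$. If $\mu\ge\kappa$, report that the system is not $\kappa$-feasible. Otherwise multiply $\mu$ by $1+\varepsilon/3$ and restart on the current system.

Since $\mathrm{OPT}$ never decreases, we always have $\mu\le(1+\varepsilon/3)\mathrm{OPT}$. The ratio held is thus at most $(1+\varepsilon/3)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. There are $O(\varepsilon^{-1}\log2\kappa)$ runs. ∎

**Remark (normalization):** In both results we can also store $\rho'w/\tau$ explicitly, for some $\rho'\in[1,(1+\varepsilon)^4]$, within the same time. Add $N$ dummy variables $\tau_i$ with rows $\tau_i\le\tau$ and $\tau\le\tau_i$. Store $(1+\varepsilon)^2w/\hat\tau$, where $\hat\tau$ is the value of $\tau$ at the last full rewrite. Rewrite the vector when an update ends with $\tau/\hat\tau$ outside $[(1+\varepsilon)^{-2},(1+\varepsilon)^2]$. All $N$ dummies must have changed by then, which pays for the rewrite.

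### 4.3 Consistent Algorithm

In this subsection and the next, $N$ bounds the number of examples plus the number of nonzero feature values, whose magnitudes lie in $[1/W,W]$. We represent a classifier as $p-q$ with $p,q>0$, and split its score into two nonnegative linear forms:
$$S_t^\pm=\sum_j\big([\pm y_tx_{t,j}]_+\,p_j+[\mp y_tx_{t,j}]_+\,q_j\big).$$
Then $S_t^+-S_t^-=y_t(p-q)^\top x_t$.

**Corollary 4.** *On a stream with relative $\ell_1$ margin $\gamma$ and range $\kappa$, one can maintain a weight vector that classifies all examples seen so far correctly, in total time $O(N\gamma^{-2}\log^2N\,\log(NW\kappa))$.*

*Proof.* Insert the row $(1+\gamma)S_t^-\le S_t^+$ for each example. At $(p,q)=(v+u/2,\,v-u/2)$ we have
$$S_t^+-S_t^-\ge\gamma\|v\odot x_t\|_1=\tfrac\gamma2(S_t^++S_t^-)\ge\gamma S_t^-.$$
So the system is $3\kappa$-feasible. Any $(\gamma/2)$-solution has $S_t^+>S_t^-$ for all $t$, and Theorem 2 maintains one. ∎

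### 4.4 Cost-Sensitive Sparse Algorithm

We now drop separability. Let example $t$ have cost $c_t$, and let $\lambda_t$ be a nondecreasing regularization parameter, both in $[1/W,W]$. Define
$$F_t^\varepsilon(u)=\sum_{s\le t}c_s\big[1-y_su^\top x_s+\varepsilon\|u\odot x_s\|_1\big]_++\lambda_t\|u\|_1.$$
Thus $F_t^0$ is the cost-sensitive, $\ell_1$-regularized hinge objective. Its largest value when every feature value may change by a relative amount $\varepsilon$ is $F_t^\varepsilon$.

**Theorem 5.** *There is a deterministic algorithm that, on every stream and after every example $t$, holds a vector $w_t$ with*
$$F_t^0(w_t)\le(1+\varepsilon)\min_uF_t^\varepsilon(u),\qquad\|w_t\|_0\le\frac1{\lambda_t}\sum_{s\le t}c_s\|x_s\|_1.$$
*Its total time is $O(N\varepsilon^{-3}\log^2N\,\log^2(NW/\varepsilon))$.*

*Proof.* Put $\varepsilon'=\varepsilon/18$. Apply Corollary 3 with accuracy $\varepsilon'$ to the system
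$$\tau+(1+\varepsilon')S_s^-\le S_s^++\xi_s\ \ (s\le t),\qquad\sum_j(p_j+q_j)\le\nu,\qquad\sum_{s\le t}c_s\xi_s+\lambda_t\nu\le\omega,$$
where $j$ ranges over the features seen so far. A new example inserts one row and increases $O(\|x_t\|_0+1)$ coefficients on left-hand sides. These updates are restricting.

We first bound $\mathrm{OPT}$. Let $u$ minimize $F_t^\varepsilon$, with value $V$. Comparing with the zero vector gives $V\le NW$. If $\|u\|_1\le1/(2W)$, the first hinge term is at least $1/2$; otherwise the penalty is at least $1/(2W^2)$. In both cases $V\ge1/(2W^2)$.

Let $\delta=\varepsilon'/(6NW^4)$, and set $\tau=1$, $p=[u]_++\delta\mathbf1$ and $q=[-u]_++\delta\mathbf1$. Let $\xi_s$ be the $s$-th hinge term of $F_t^\varepsilon(u)$ plus $\delta(1+\|x_s\|_1)$, and define $\nu,\omega$ by equality. All rows hold, because $S_s^-\le\|u\odot x_s\|_1+\delta\|x_s\|_1$. Moreover,
$$\omega\le V+3\delta NW^2\le(1+\varepsilon')V.$$
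All variables lie between $\delta$ and $O(NW^2)$. After rescaling, this shows that $\mathrm{OPT}\le(1+\varepsilon')V$ for a range $\kappa=O(NW^2/\delta)$.

Now take the maintained solution and output $w=\rho'(1+\varepsilon')(p-q)/\tau$, with $\rho'$ as in the normalization remark. The row of example $s$ gives
$$\tau\le(1+\varepsilon')\big(y_s(p-q)^\top x_s+\xi_s\big).$$
So the hinge loss of $w$ on this example is at most $\rho'(1+\varepsilon')\xi_s/\tau$. The last two rows then give
$$F_t^0(w)\le\rho'(1+\varepsilon')^3\omega/\tau\le(1+\varepsilon')^9V\le(1+\varepsilon)V.$$

Finally, set to zero in the output each coordinate with $\sum_{s\le t}c_s|x_{s,j}|\le\lambda_t$. This cannot increase $F_t^0$, since the hinge loss is 1-Lipschitz, and it gives the bound on $\|w_t\|_0$. A priority queue keyed by these sums maintains the surviving coordinates in total time $O(N\log N)$. ∎

**Remark:** If $\|x_s\|_1\le X$, as in [1], and $\lambda_t=\lambda\sum_{s\le t}c_s$, then the classifier never has more than $X/\lambda$ nonzero weights. Both $1/\lambda$ and the ratio of the class costs affect the time only polylogarithmically. Unlike the algorithm of Theorem 1, the incremental algorithms store the stream.

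## 5 Applications and Lower Bounds

### 5.1 Application to Positive Linear Programs

A positive program asks for $w\ge0$ with $Pw\le b$ and $Cw\ge b'$, where all data are nonnegative and $b>0$. A restricting update raises an entry of $P$ or $b'$, or lowers an entry of $C$ or $b$. Let $N$ bound the number of positions that are ever nonzero, and let all nonzero data lie in $[1/W,W]$. The next result answers the question in [2, Section 1.3].

**Corollary 6.** *Under $U$ restricting updates, one can deterministically maintain $w\ge0$ with $Pw\le(1+\varepsilon)b$ and $Cw\ge b'/(1+\varepsilon)$, or correctly report infeasibility, in total time $O(U+N\varepsilon^{-2}\log^2N\,\log(NW/\varepsilon))$.*

*Proof.* Put $\varepsilon'=\varepsilon/12$ and $\delta=\varepsilon'/(4NW^3)$. Let $\tilde C$ equal $C$, except that an entry that drops to zero is kept at $\delta$. Covering rows that are empty from the start are checked directly. Apply Theorem 2 with accuracy $\varepsilon'$ to
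$$Pw\le(1+\varepsilon')b\tau,\qquad b'\tau\le\tilde Cw,\qquad w\le2W^2\tau\mathbf1.$$
If the program is feasible, it has a solution $w^*\le W^2\mathbf 1$, since a variable equal to $W^2$ satisfies every covering row in which it occurs. Then $(w^*+\delta\mathbf1,1)$ solves our system, which is therefore $(2W^2/\delta)$-feasible.

Conversely, for an $\varepsilon'$-solution put $\hat w=w/\tau$. Then $P\hat w\le(1+\varepsilon')^2b$ and $\hat w\le4W^2\mathbf1$. Each entry of $(\tilde C-C)\hat w$ is thus at most $\varepsilon'/W$, which gives $C\hat w\ge(1-2\varepsilon')b'$. The stored vector $\rho'\hat w$ satisfies both required inequalities. ∎

### 5.2 Lower Bounds

We show that any explicitly stored solution must change often. A small set of variables is forced to move by constraints taken from a Hadamard matrix, as in lower bounds for chasing nested convex bodies [22]. That movement could be concentrated on a few coordinates. We spread it over many coordinates with Cauchy projections, as used in Indyk's $\ell_1$ sketch [23].

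**Lemma 2.** *There is a constant $K\ge1$ such that, for all large $k$, there is a multiset $\mathcal F$ of $O(k^2)$ vectors in $\mathbb R^k$ with the following properties.*

1. *Each $f\in\mathcal F$ has $\|f\|_1\le1$, and its entries are multiples of $k^{-3}$.*
2. *For each $i$, the average of $|f_i|$ over $\mathcal F$ is at most $1/k$.*
3. *For every $\Delta\in\mathbb R^k$, at least a quarter of the $f\in\mathcal F$ satisfy $|f^\top\Delta|\ge\|\Delta\|_1/(Kk\log k)$.*

*Proof.* Let $g$ have independent standard Cauchy entries. For $\Delta\ne0$, the variable $g^\top\Delta/\|\Delta\|_1$ is standard Cauchy, so $|g^\top\Delta|\ge\|\Delta\|_1$ with probability $1/2$. We have $\Pr(\|g\|_\infty>16k)\le1/16$ and $\mathbb E\min(|g_i|,16k)=O(\log k)$. By Markov's inequality, $\|g\|_1\le K_0k\log k$ with probability at least $7/8$, for some constant $K_0\ge1$. Hence $f=g/\max(\|g\|_1,K_0k\log k)$ satisfies
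$$\Pr\big(|f^\top\Delta|\ge\|\Delta\|_1/(K_0k\log k)\big)\ge3/8.$$

These events are unions of two halfspaces, so they form a class of VC dimension $O(k)$. By the Vapnik–Chervonenkis theorem [24], some sample of $O(k)$ vectors gives every event in the class a frequency within $1/8$ of its probability.

Round the sample toward zero to multiples of $k^{-3}$. This changes $f^\top\Delta$ by at most $k^{-3}\|\Delta\|_1$, so properties 1 and 3 hold with $K=2K_0$. Taking all $k$ cyclic shifts of every vector preserves them and gives property 2. ∎

Consider a covering program $\min\{c^\top w:Cw\ge b,\ w\ge0\}$. Say that an algorithm *tracks* it if, after every insertion, it holds a vector some positive multiple of which is feasible and costs at most $1+\varepsilon$ times the optimum.

**Theorem 7.** *Let $\varepsilon$ be sufficiently small and $N\ge\varepsilon^{-6}$. There is a random sequence of constraint insertions into a covering program, independent of the algorithm, with at most $N$ nonzeros, $\Theta(N)$ variables and $W\le N$. At all times some optimal solution has all entries in $[1/4,2]$. For every tracking algorithm, deterministic or randomized, the expected number of coordinate changes is*

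*(a) $\Omega\big(N\varepsilon^{-2}/\log^3(1/\varepsilon)\big)$ during an initial stage in which the optimal value stays equal to 6;*

*(b) $\Omega\big(N\varepsilon^{-3}/\log^4(1/\varepsilon)\big)$ over the whole sequence.*

*Proof.* Put $\alpha=(40k\log k)^{-1/2}$ and $\beta=\alpha/(2K\log k)$, where $k$ is the largest power of two for which $\beta\ge112\varepsilon$. Then
$$k=\Theta\big(\varepsilon^{-2}/\log^3(1/\varepsilon)\big),\qquad\alpha=\Theta\big(\varepsilon\log(1/\varepsilon)\big).$$
Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, and take $\mathcal F$ from Lemma 2.

*The initial program.* There is a variable $\phi$ with $\phi\ge1$, and there are variables $p_i,q_i$ with $p_i+q_i\ge1$ for $i\le k$. Write $v=p-q$ and $e=p+q-\mathbf1\ge0$. For $f\in\mathbb R^k$, define the linear form with nonnegative coefficients
$$\langle f\rangle=2\sum_i\big([f_i]_+p_i+[-f_i]_+q_i\big)=f^\top v+\|f\|_1+|f|^\top e.$$
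Each $f\in\mathcal F$ has a pair of variables $(a,a')$ with
$$a+\langle-f\rangle\ge1+\|f\|_1,\qquad a'+\langle f\rangle\ge1+\|f\|_1,\qquad a+a'\ge2.$$
It also has $m$ *replicas* $(r,r')$, each with
$$r+a'\ge2,\qquad r'+a\ge2,\qquad r+r'\ge2.$$
Write $e_a=a+a'-2$ and $e_r=r+r'-2$. The cost is $\phi$ plus the averages of $p_i+q_i$, of $a+a'$ and of $r+r'$. It equals
$$5+\phi+\operatorname{avg}e+\operatorname{avg}e_a+\operatorname{avg}e_r.$$

The constraints imply $-|f|^\top e\le a-1-f^\top v\le|f|^\top e+e_a$ and $a-e_a\le r\le a+e_r$. With the symmetric bounds for $r'$, every feasible point satisfies
$$|r-1-f^\top v|\le E,\qquad|r'-1+f^\top v|\le E,\qquad\text{where }E=|f|^\top e+e_a+e_r.\tag{2}$$

*The insertions.* There are stages $\ell=0,\dots,\lfloor1/(2\alpha)\rfloor$. Put $\phi_\ell=1+2\alpha\ell$. Stage $\ell$ first inserts $\phi\ge\phi_\ell$. Then, in steps $t=1,\dots,k$, it draws a fresh uniform sign $\sigma_t$ and inserts
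$$\phi+\langle\sigma_th_t/k\rangle\ge\phi_\ell+1+\alpha.$$
This constraint is equivalent to
$$(\phi-\phi_\ell)+\sigma_th_t^\top v/k+\operatorname{avg}e\ge\alpha.\tag{3}$$

Let $v^*=\alpha\sum_{s\le t}\sigma_sh_s$, using the signs of the current stage. If a step would make $\|v^*\|_\infty>1/2$, end the sequence before it. By Hoeffding's inequality, a given coordinate at a given step exceeds this bound with probability at most $2k^{-5}$. There are at most $k$ stages, so the sequence ends early with probability at most $2k^{-2}$.

Apart from the replicas, the final program has $O(k^3)=o(\varepsilon^{-6})$ nonzeros. Each replica adds $O(1)$. We can therefore choose $m$ so that there are $\Theta(N)$ replicas and at most $N$ nonzeros. All nonzero data then lie in $[1/N,N]$.

*The optimum.* Set $\phi=\phi_\ell$, $p=(\mathbf1+v^*)/2$, $q=(\mathbf1-v^*)/2$, $a=r=1+f^\top v^*$ and $a'=r'=1-f^\top v^*$. All these values lie in $[1/4,2]$, and the initial constraints hold. The constraints (3) of the current stage hold by orthogonality. Those of an earlier stage $\ell'$ hold because $\phi_\ell-\phi_{\ell'}\ge2\alpha$ and $|h_s^\top v^*|/k\le\alpha$.

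The optimum is therefore $5+\phi_\ell\le7$. Every feasible point within a factor $1+\varepsilon$ of it satisfies
$$(\phi-\phi_\ell)+\operatorname{avg}e+\operatorname{avg}e_a+\operatorname{avg}e_r\le7\varepsilon.\tag{4}$$
By property 2 of Lemma 2, the average of $E$ over the replicas is then at most $7\varepsilon$.

*The forced changes.* Replace each held vector by a qualifying multiple, chosen as a function of the past, and use the vector itself if it qualifies. Call a step *forcing* if it is executed and $\sigma_th_t^\top v\le0$ just before it. Since $\sigma_t$ is fresh, each step is forcing with probability at least $\frac12(1-2k^{-2})-2k^{-2}\ge\frac14$.

After a forcing step, (3) and (4) give $\sigma_th_t^\top v/k\ge\alpha-7\varepsilon\ge\alpha/2$. The change $\Delta$ in $v$ thus has $\|\Delta\|_1\ge\alpha k/2$. By Lemma 2, at least a quarter of the replicas have $|f^\top\Delta|\ge\beta$. By Markov's inequality, the fraction of replicas with $E_{\rm before}+E_{\rm after}\ge\beta$ is at most $14\varepsilon/\beta\le1/8$.

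For at least an eighth of the replicas, (2) now shows that $r$ and $r'$ move strictly in opposite directions. A change of the scalar multiple cannot cause this, so one of the two stored coordinates has changed. Each forcing step therefore causes $\Omega(N)$ changes. Stage 0 has $k$ steps and the whole sequence has $\Theta(k/\alpha)$, which proves (a) and (b). ∎

**Remark (optimality for linear programs):** Write the covering rows as $b\tau\le Cw$. For stage 0 add the packing row $c^\top w\le6\tau$, and for the whole sequence add $c^\top w\le\omega$ instead. The optimal solutions above show that the range $\kappa=28$ suffices. Any algorithm with the guarantee of Theorem 2 or Corollary 6 in the first case, or of Corollary 3 in the second, tracks the program with accuracy $(1+\varepsilon)^3-1\le4\varepsilon$. Hence the exponents of $\varepsilon$ in these results are optimal for explicit solutions.

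Part (b) also matches the $\tilde O(N/\varepsilon^3)$ time of [2] for covering programs. When the held vector is itself feasible and near-optimal, the proof counts decreases of variables. So the $\tilde O(n/\varepsilon^3)$ recourse bound for $n$ variables in [2, Theorem 1.3] is optimal too. In contrast, the final program alone can be solved in time $\tilde O(N/\varepsilon)$ [18].

**Remark (optimality for classification):** Let $Aw\le Bw$ be the system for stage 0. Present the unit vectors and the rows of $(1+\varepsilon)B-A$ as positive examples. A solution $u$ with entries in $[1,8]$ satisfies $u^\top z\ge(\varepsilon/3)\|u\odot z\|_1$ for each such example $z$, and every consistent weight vector is an $\varepsilon$-solution. Thus maintaining a consistent classifier requires $\tilde\Omega(N/\gamma^2)$ weight changes even at constant range, which matches Corollary 4.

## 6 Conclusions and Future Work

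A diagonal update whose preconditioner is tied to the weights reduces the dependence on scale to a logarithm. Applied to a bounded-degree encoding of the data, it maintains approximate solutions of linear programs with arbitrary signs in nearly linear total time. These programs include cost-sensitive sparse classification on every prefix of a stream. For explicitly stored solutions, the amortized cost per nonzero is $\tilde\Theta(\varepsilon^{-2})$ for feasibility and $\tilde\Theta(\varepsilon^{-3})$ for optimization.

Several questions remain. Our lower bounds do not cover algorithms that maintain only the optimal value, and we have not shown that $\varepsilon^{-3}$ is necessary for the particular objective of Theorem 5. It is also open whether the factor $d$ in Theorem 1 can be replaced, in polynomial time, by a polynomial in $\log d$ and the sparsity of the target.
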